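\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Rsw}{R_{\mathrm{sw}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Policy Regret for Every Composite Loss\\ with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with composite losses, an oblivious adversary assigns a value to each of $k$ arms in each of $T$ rounds, and the learner pays a known function $g$ of the last $m+1$ values it collected. Dekel, Ding, Koren and Peres showed that the policy regret grows like $\sqrt T$ when $g$ is linear, and like $T^{2/3}$ up to logarithms when $g$ is the minimum or the maximum. We determine the minimax rate for every $g$, with no continuity or monotonicity assumption. Call $g$ additive if it equals a function of one value plus a telescoping term. For additive $g$, the regret is either bounded or $\Theta(\sqrt{kT})$. For every other $g$, it is $\Theta(k^{1/3}(T/\log(T/k))^{2/3})$. The lower bound turns one nonzero difference-in-differences of the cumulative loss into a switching cost that the learner can neither avoid nor exploit. For the upper bound, we show that the minimax policy regret against all adversaries with memory $m$ is $\Theta((mk)^{1/3}(T/\log(T/mk))^{2/3})$. Thus each non-additive combining function is, up to a constant, as hard as the entire bounded-memory class.
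\end{abstract}

\section{Introduction}

The cost of a decision often depends on the decisions just before it. A treatment interacts with the previous dose, and the response to an advertisement depends on what the user saw a moment earlier. Online learning models such effects by an adversary with bounded memory~\cite{adt,cds}. An adversary with memory $m\ge1$ fixes functions $f_1,\dots,f_T:[k]^{m+1}\to[0,1]$ in advance. In round $t$, the learner chooses an arm $I_t\in[k]$, pays $f_t(I_{t-m},\dots,I_t)$, and observes only this number. (For $t\le m$, the arguments are the arms played so far.) Its \emph{policy regret} is
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T f_t(I_{t-m},\dots,I_t)-\min_{i\in[k]}\sum_{t=1}^T f_t(i,\dots,i).
\end{equation}
We write $R_m(k,T)$ for the infimum over randomized learners of the supremum of~\eqref{eq:regret} over such adversaries.

Without memory, the minimax regret is of order $\sqrt{kT}$~\cite{acfs,ab}. With memory, the adversary can charge for every change of arm, which raises the rate to $T^{2/3}$ up to logarithms~\cite{ddkp-switch}. It is natural to ask which forms of memory cause this jump when there is no explicit charge for switching.

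Dekel, Ding, Koren and Peres~\cite{ddkp-comp} introduced composite losses to study this question. Here the memory enters only through a known function that combines the learner's recent values. They proved a $\widetilde O(\sqrt T)$ bound for linear functions and a $\widetilde\Omega(T^{2/3})$ bound for the minimum and the maximum, leaving other functions open. We address the general problem.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Classification of Composite Losses.} \emph{What is the minimax policy regret for an arbitrary combining function? Which functions allow $\sqrt T$ regret, and do rates between $\sqrt T$ and the switching-cost rate occur?}}}
\end{center}

Subsection~\ref{sec:comp} defines the model, and Subsection~\ref{sec:add} defines the property that decides the answer.

\subsection{Composite Losses}\label{sec:comp}

\begin{defn}[Composite loss]
Let $g:[0,1]^{m+1}\to[0,1]$ be any function, known to the learner. The adversary fixes values $x_t(i)\in[0,1]$ for $t\in[T]$ and $i\in[k]$. In round $t$, the learner collects the value $y_t=x_t(I_t)$, pays $g(y_{t-m},\dots,y_t)$, and observes only this payment. Values at times $t\le0$ are $0$. We write $R_g(k,T)$ for the minimax policy regret of this game.
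\end{defn}

A composite loss has memory $m$, and the all-zero array gives zero regret. Hence $0\le R_g(k,T)\le R_m(k,T)$.

\subsection{Additive Combining Functions}\label{sec:add}

\begin{defn}[Additivity]
A combining function $g$ is \emph{additive} if there are functions $\psi:[0,1]\to\R$ and $\chi:[0,1]^m\to\R$ such that
\begin{equation}\label{eq:add}
g(a_0,\dots,a_m)=\psi(a_m)+\chi(a_0,\dots,a_{m-1})-\chi(a_1,\dots,a_m)
\end{equation}
for all $a_0,\dots,a_m$. Necessarily $\psi(a)=g(a,\dots,a)$.
\end{defn}

The terms in $\chi$ form a potential difference, which telescopes over time. Every sum $\sum_j\varphi_j(a_j)$ is additive. So are some functions whose arguments interact, such as $g(a,b,c)=ab+(1-b)c$, for which $\psi(c)=c$ and $\chi(a,b)=ab$.

\subsection{Summary of Contributions}

\noindent 1) We classify all combining functions (Theorems~\ref{thm:easy} and~\ref{thm:hard}). For every $g$, every $k\ge2$ and every $T\ge C_gk$,
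\[
R_g(k,T)=\begin{cases}
O(1)&\text{if $g$ is additive and $\psi$ is constant,}\\[2pt]
\Theta\big(\sqrt{kT}\big)&\text{if $g$ is additive and $\psi$ is not constant,}\\[2pt]
\Theta\big(k^{1/3}(T/\log(T/k))^{2/3}\big)&\text{if $g$ is not additive,}
\end{cases}
\]
with constants that depend only on $g$. No other rate occurs.

\medskip\noindent 2) Our main technical result is a reduction from bandits with switching costs to every non-additive composite loss.
\begin{itemize}
\item The reduction is explicit and uses at most $m+2$ distinct values. It expresses the expected loss of every adaptive learner by an exact identity.
\item It holds even if the learner observes each collected value $y_t$. The classification is therefore the same under this stronger feedback.
\end{itemize}

\noindent 3) We determine $R_m(k,T)$ up to absolute constants in all three parameters (Theorem~\ref{thm:memory}). This extends a recent theorem of Gan~\cite{gan} from switching costs to all bounded-memory adversaries, and supplies the upper bound in the third case above.

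\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. The symbols $c,C$ denote positive absolute constants, and $c_g,C_g$ denote positive constants that depend only on $g$. The relations $\lesssim$ and $\asymp$ hide absolute constants. The vector $e_i$ is the $i$th standard basis vector, and $\mathbf u$ is the uniform distribution on $[k]$. For a sequence $y$, we write $y_W$ for its restriction to $W$ and $y_{<t}$ for its restriction to times before $t$.

\section{Related Literature}

\paragraph{Bounded Memory and Switching Costs.}
Arora, Dekel and Tewari~\cite{adt} showed that mini-batching controls policy regret against bounded-memory adversaries. Applied to a minimax bandit algorithm, their method gives $R_m(k,T)\lesssim(mk)^{1/3}T^{2/3}$. Cesa-Bianchi, Dekel and Shamir~\cite{cds} proved a $T^{2/3}$ lower bound for losses that may drift without bound. For losses in $[0,1]$ and unit switching costs, Dekel et al.~\cite{ddkp-switch} proved a lower bound of order $k^{1/3}T^{2/3}/\log T$.

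Gan~\cite{gan} recently closed the logarithmic gap for unit switching costs. We use that lower bound as a black box. The upper bound does not apply directly, because an adversary with memory can erase the feedback after a switch. Our algorithm in Appendix~\ref{app:memory} shares its two main devices with~\cite{gan}: extra weight on observations near a switch, and detours that depend on observed losses. We arrange them so that the erased feedback is never needed.

\paragraph{Composite Losses.}
The closest work is~\cite{ddkp-comp}. The idea that a combining function can create an implicit switching cost comes from that paper, whose construction is specific to the minimum and the maximum. Cesa-Bianchi et al.~\cite{anon} study losses that are spread over $m+1$ rounds and observed only in aggregate, and obtain $O(\sqrt{mkT})$ regret. Our additive upper bound follows their method of random update times and a stable base algorithm. What we add there is that the method tolerates the potential $\chi$, which may couple values from different arms nonlinearly. To our knowledge, no earlier work classifies general combining functions. For memoryless games with general feedback, the analogous result is the classification of finite partial monitoring~\cite{pm}.

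\section{Policy Regret for Additive Combining Functions}

We first give a test for additivity, which is also the starting point of Section~\ref{sec:hard}. We then show that additive functions allow frequent switching.

\subsection{A Test for Additivity}

For a two-sided sequence $y$ with finitely many nonzero entries, define
\[
F(y)=\sum_{t\in\mathbb Z}\big[g(y_{t-m},\dots,y_t)-g(0,\dots,0)\big].
\]
For a function $H$ of such sequences, let $\partial_sH(y)=H(y)-H(y')$, where $y'$ is $y$ with entry $s$ set to $0$. These operators commute and satisfy $\partial_s\partial_s=\partial_s$. Moreover, $\partial_sH\equiv0$ exactly when $H$ does not depend on entry $s$.

View $F$ as a matrix with rows indexed by $y_s$ and columns indexed by $y_t$. Then $\partial_s\partial_tF$ is a difference-in-differences: an alternating sum of four entries that cancels row and column effects (see, e.g.,~\cite{cxy}).

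\begin{lem}\label{lem:test}
The function $g$ is additive if and only if $\partial_s\partial_tF\equiv0$ for all $s\ne t$. In that case,~\eqref{eq:add} holds with some $\chi$ that takes values in $[0,m]$.
\end{lem}

\begin{proof}
Under~\eqref{eq:add}, telescoping gives $F(y)=\sum_t(\psi(y_t)-\psi(0))$, so the mixed differences vanish. Conversely, suppose they vanish. Then $\partial_tF(y)=\psi_0(y_t)$ for some function $\psi_0$. Define
\[
\chi(a_1,\dots,a_m)=\sum_{j=1}^m g(a_j,\dots,a_m,\underbrace{0,\dots,0}_{j})\in[0,m].
\]
Evaluate $\partial_mF$ at the sequence with entries $a_0,\dots,a_m$ in positions $0,\dots,m$ and zeros elsewhere. This gives
\[
\psi_0(a_m)=g(a_0,\dots,a_m)+\chi(a_1,\dots,a_m)-\chi(a_0,\dots,a_{m-1})-g(0,\dots,0),
\]
which is~\eqref{eq:add} with $\psi=\psi_0+g(0,\dots,0)$.
\end{proof}

\subsection{Algorithm with Random Updates}\label{sec:algo}

Divide time into $N=\lceil T/m\rceil$ \emph{cells} of $m$ rounds, extending the array by zeros if needed. The learner plays one arm $J_n$ throughout cell $n$. Let
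\[
h_n(i)=\frac1m\sum_{t\in\text{cell }n}g(x_{t-m}(i),\dots,x_t(i))\in[0,1].
\]
The learner observes $h_n(J_n)$ whenever $J_n=J_{n-1}$.

We use follow-the-regularized-leader (FTRL) with the Tsallis regularizer. Given $\eta>0$, $\alpha\in[0,1)$ and vectors $z_1,z_2,\dots$, it sets
\begin{equation}\label{eq:ftrl}
p_n=\argmin_{p\in\mathcal P_\alpha}\Big\{\eta\ip{z_1+\dots+z_{n-1},p}-2\sum_i\sqrt{p_i}\Big\},
\end{equation}
where $\mathcal P_\alpha$ is the set of probability vectors whose entries are all at least $\alpha/k$. Here we take $\alpha=0$ and $\eta=1/\sqrt N$.

Draw independent fair bits $\xi_1,\dots,\xi_N$, and call $n\ge2$ an \emph{update cell} if $(\xi_{n-1},\xi_n)=(0,1)$.
\begin{itemize}
\item In an update cell, play $J_n=J_{n-1}$ and set $z_n=h_n(J_n)e_{J_n}/p_{n,J_n}$.
\item In any other cell, draw a fresh arm $J_n\sim p_n$ and set $z_n=0$.
\end{itemize}
The algorithm depends on $g$ only through $m$.

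\subsection{Theoretical Guarantees}

\begin{thm}\label{thm:easy}
Let $g$ be additive and $k\ge2$. Then $R_g(k,T)\le C\sqrt{mkT}$. If $\psi$ is constant, every learner has regret at most $m$. Otherwise, $R_g(k,T)\ge c_g\sqrt{kT}$ for $T\ge C_gk$.
\end{thm}

\begin{proof}
Take $\chi$ with values in $[0,m]$. By~\eqref{eq:add}, the total loss of any sequence of collected values is
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\psi(y_t)+\chi(0,\dots,0)-\chi(y_{T-m+1},\dots,y_T).
\end{equation}
The policy regret is therefore within $m$ of the ordinary regret for the losses $\psi(x_t(i))$. This proves the second claim.

For the third claim, use only two values $a,a'$ with $\psi(a)\ne\psi(a')$. The feedback is a function of the values collected so far. Hence the bandit lower bound $\frac1{20}\min\{\sqrt{kT},T\}$ for binary losses~\cite[Theorem~5.1]{acfs} applies. For $T\ge k$, it gives $R_g(k,T)\ge|\psi(a)-\psi(a')|\sqrt{kT}/20-m$.

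It remains to analyze the algorithm. We may assume $T\ge m$, since the regret is at most $T$. Extending the horizon to $mN$ costs at most $m$.

Let $b_n$ indicate that $n$ is an update cell. Update cells are never adjacent, so in an update cell the arm was freshly drawn from $p_{n-1}=p_n$. Given the bits and $p_n$, the vector $z_n$ thus has mean $b_nh_n$, and $\sum_ip_{n,i}^{3/2}z_{n,i}^2$ has mean at most $\sqrt k$. Also, for $n\ge2$, the indicator $b_n$ has mean $1/4$ and is independent of $p_{n-1}$. For every arm $i$, Lemma~\ref{lem:ftrl}(a) in Appendix~\ref{app:ftrl} gives
\begin{equation}\label{eq:easy}
\sum_{n=2}^N\E\ip{p_{n-1}-e_i,h_n}=4\,\E\sum_{n=1}^N\ip{p_n-e_i,z_n}\le16\sqrt{kN}.
\end{equation}

Let $\phi_n(i)\in[0,1]$ be $\chi/m$ evaluated on the values of arm $i$ in cell $n$, where cell $0$ consists of zeros. By~\eqref{eq:add}, the sum of $\psi(x_t(i))$ over cell $n$ is $m(h_n+\phi_n-\phi_{n-1})(i)$. In every cell, $J_n$ has law $\E p_n$. By~\eqref{eq:telescope}, the learner's expected loss divided by $m$ is at most
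\[
1+\sum_{n=1}^N\E\ip{p_n,h_n+\phi_n-\phi_{n-1}}\le3+4\eta N+\sum_{n=2}^N\E\ip{p_{n-1},h_n}.
\]
Here we summed the terms in $\phi$ by parts and applied Lemma~\ref{lem:ftrl}(b) twice. With~\eqref{eq:easy}, the regret is at most $m(4+4\sqrt N+16\sqrt{kN})\lesssim\sqrt{mkT}$.
\end{proof}

\section{Policy Regret for Non-Additive Combining Functions}\label{sec:hard}

We now show that every non-additive $g$ can simulate a switching cost. The adversary starts from independent uniform values and perturbs their law in short windows, which we call \emph{tolls}. A toll gives a discount to a learner that stays on its arm. The difficulty is that the discount must not depend on what the learner has seen. Otherwise, the learner could switch at favorable moments.

\subsection{Toll Construction}

Consider first $g(a,b)=\min\{a,b\}$ on independent uniform values in $\{0,1\}$, and write $\sigma_t=2y_t-1$. The part of the total loss that involves $y_0$ is $F_0=y_0(y_{-1}+y_1)$. Multiplying the law of $y$ by $1-\kappa K$ lowers the mean of $F_0$ by $\kappa\E[KF_0]$. If $K$ averages to zero over $y_{-1}$, we can arrange that this discount disappears for a learner who collects $y_{-1}$ and $y_0$ from different arms.

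The natural choice $K=4\sigma_{-1}\sigma_0$ gives $\E[KF_0]=1$. However, $\E[KF_0\mid y_{-1}]=1+2\sigma_{-1}$, so a learner who has seen $y_{-1}=0$ is paid to switch. We repair this with a shifted copy of the same perturbation. The function $Z=4\sigma_0\sigma_1$ satisfies $\E[ZF_0\mid y_{-1}]=1$. Therefore
\[
K=4\sigma_{-1}\sigma_0-2\sigma_{-1}Z
\]
satisfies $\E[KF_0\mid y_{-1}]=1$ for both values of $y_{-1}$, and it still averages to zero over $y_{-1}$.

The same repair works for every $g$, provided we start from an interaction of the greatest possible range. In general, let
\[
F_0(y_{-m},\dots,y_m)=\sum_{t=0}^m g(y_{t-m},\dots,y_t).
\]
Given a finite set $\Sigma$, call a function on $\Sigma^{\{-m,\dots,m\}}$ \emph{centered at $j$} if its average over $y_j\in\Sigma$ is zero for every choice of the other entries.

\begin{lem}\label{lem:toll}
Suppose $g$ is not additive. There are a set $\Sigma\subset[0,1]$ with $|\Sigma|\le m+2$, a lag $d\in[m]$, and functions $Z,K:\Sigma^{\{-m,\dots,m\}}\to\R$ with the following properties.
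\begin{enumerate}
\item[(i)] Both $Z$ and $K$ are centered at $0$.
\item[(ii)] $K$ is centered at $-d$, and $Z$ does not depend on $y_{-d}$.
\item[(iii)] For uniformly distributed $y$, we have $\E[ZF_0\mid y_{<0}]=\E[KF_0\mid y_{<0}]=1$ identically.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:test} and shift invariance, $\partial_0\partial_rF\not\equiv0$ for some $r\ge1$. Any such $r$ is at most $m$. Take the largest one, and put $H=\partial_0\partial_rF$. By maximality,
\[
\partial_jH=\partial_0(\partial_j\partial_rF)\equiv0\quad(j<0),\qquad
\partial_jH=\partial_r(\partial_0\partial_jF)\equiv0\quad(j>r).
\]
Let $d$ be the least positive index with $\partial_dH\not\equiv0$. Since $\partial_rH=H$, we have $d\le r$, and $d=r$ is allowed. The function $Q=\partial_dH$ depends only on the entries in $S=\{0\}\cup\{d,\dots,r\}$. Choose $y^*$ with $Q(y^*)\ne0$, and let $\Sigma=\{0\}\cup\{y^*_j:j\in S\}$.

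For $j\in S$, $a\in\Sigma$ and $t\in\{0,-d\}$, define
\[
v_j(a)=|\Sigma|\big(\ind{a=y_j^*}-\ind{j\in\{0,d,r\}}\ind{a=0}\big),\qquad
Z_t(y)=\frac1{Q(y^*)}\prod_{j\in S}v_j(y_{t+j}).
\]
Then $Z_t$ is centered at $t$ and at $t+d$. Averaging a function against $v_j$ evaluates it at $y_j^*$ and, if $j\in\{0,d,r\}$, subtracts its value at $0$. Hence the average of $Z_tF$ over the entries in $t+S$ is $Q(y^*)/Q(y^*)=1$, whatever the other entries are. Both $Z_0$ and $Z_{-d}$ are centered at $0$, and $F-F_0$ does not depend on $y_0$. Therefore
\begin{equation}\label{eq:unit}
\E\big[Z_tF_0\mid y_j,\ j\notin t+S\big]=1\qquad\text{for }t\in\{0,-d\}.
\end{equation}

Now set
\[
Z=Z_0,\qquad \zeta(y_{<0})=\E[Z_{-d}F_0\mid y_{<0}],\qquad K=Z_{-d}+(1-\zeta)Z.
\]
Property (i) is immediate. The set $S$ has no negative element. Hence $Z$ does not depend on $y_{-d}$, and~\eqref{eq:unit} gives $\E[ZF_0\mid y_{<0}]=1$. It follows that $\E[KF_0\mid y_{<0}]=\zeta+(1-\zeta)=1$, which proves (iii). The only negative element of $-d+S$ is $-d$. By~\eqref{eq:unit}, the average of $\zeta$ over $y_{-d}$ is thus $1$. So $(1-\zeta)Z$ is centered at $-d$, as is $Z_{-d}$. This proves (ii).
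\end{proof}

\subsection{The Adversary}

The tolls must not overlap, and the learner must not be able to find the gaps between them. We therefore place them at random. Set
\[
D=2m+1,\qquad\lambda=\frac1{36D^2},\qquad\kappa=\frac1{2(\|Z\|_\infty+\|K\|_\infty)},\qquad N=\Big\lfloor\frac T{2Dd}\Big\rfloor-2,
\]
and assume $N\ge1$. Given loss vectors $\mu_1,\dots,\mu_N\in[0,1]^k$, the adversary draws an array before the game as follows.
\begin{enumerate}
\item For $j\in[N]$, let $\mathcal E_j=\{2Dj,\dots,2D(j+1)-1\}$. Starting from $n_0=0$, draw $n_j$ uniformly from $\{n\in\mathcal E_j:n\ge n_{j-1}+D\}$. Put $\tau_j=dn_j$ and $W_j=\{\tau_j-m,\dots,\tau_j+m\}$. These windows are disjoint subsets of $[T]$.
\item At each time $\tau_j-d$, give the arms independent uniform values in $\Sigma$. At each time not of the form $\tau_j-d$ or $\tau_j$, give all arms one common uniform value in $\Sigma$. All these draws are independent.
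\item Given the draws above, choose the values $x_{\tau_j}(i)$ independently, with
\begin{equation}\label{eq:tilt}
\Pp\big(x_{\tau_j}(i)=a\big)=\frac{1+\kappa\lambda\mu_j(i)Z(w)-\kappa K(w)}{|\Sigma|}.
\end{equation}
Here $w$ lists the values of arm $i$ in $W_j$, with $a$ at the center. By Lemma~\ref{lem:toll}(i) and the choice of $\kappa$, this is a probability distribution.
\end{enumerate}

Every element of $\mathcal E_1$ is allowed in step 1. For $j\ge2$, the choice $n_{j-1}=2Dj-D$ is always allowed, and after it every element of $\mathcal E_j$ is allowed. Consequently,
\begin{equation}\label{eq:position}
\Pp(n_j=n\mid n_1,\dots,n_{j-2})\ge\frac1{4D^2}\qquad\text{for all }j\in[N],\ n\in\mathcal E_j.
\end{equation}

\subsection{Theoretical Guarantees}

Let $\Rsw(k,N)$ be the minimax value of
\[
\E\Big[\sum_{j=1}^N\mu_j(J_j)+\sum_{j=2}^N\ind{J_j\ne J_{j-1}}\Big]-\min_i\sum_{j=1}^N\mu_j(i),
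\]
where the losses $\mu_j\in[0,1]^k$ are fixed in advance and the player observes $\mu_j(J_j)$ after choosing $J_j$. We use the following known bound.

\begin{thm}[Gan~\cite{gan}, sharpening~\cite{ddkp-switch}]\label{thm:gan}
For $k\ge2$ and $N\ge Ck$, we have $\Rsw(k,N)\ge c\,k^{1/3}(N/\log(N/k))^{2/3}$.
\end{thm}

Counting the first round as a switch would change $\Rsw$ by one, which does not affect this statement. Our upper bound holds for all adversaries with memory $m$. Its proof is in Appendix~\ref{app:memory}.

\begin{thm}\label{thm:memory}
For $m\ge1$, $k\ge2$ and $T\ge Cmk$,
\[
R_m(k,T)\asymp(mk)^{1/3}\Big(\frac{T}{\log(T/(mk))}\Big)^{2/3}.
\]
\end{thm}

Our main theorem shows that each non-additive $g$ attains this rate in $k$ and $T$.

\begin{thm}\label{thm:hard}
Suppose $g$ is not additive. Then $R_g(k,T)\ge\kappa\lambda\Rsw(k,N)$, even if the learner observes the collected values. Consequently, for $k\ge2$ and $T\ge C_gk$,
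\[
c_g\,k^{1/3}\Big(\frac T{\log(T/k)}\Big)^{2/3}\le R_g(k,T)\le C\,(mk)^{1/3}\Big(\frac T{\log(T/k)}\Big)^{2/3}.
\]
\end{thm}

Fix a learner that observes the collected values, and let it face the adversary above. Let $G(y)=\sum_{t=1}^Tg(y_{t-m},\dots,y_t)$ be its total loss. Let $\E_0$ denote expectation for $y$ uniform on $\Sigma^T$, and let $B_n$ be the event $\{I_{dn}\ne I_{d(n-1)}\}$. The proof rests on two lemmas. The first computes the expected loss, and the second says that a constant fraction of the switches meet a toll.

\begin{lem}\label{lem:loss}
$\displaystyle \E G=\E_0G-\kappa N+\kappa\lambda\sum_{j=1}^N\E\mu_j(I_{\tau_j})+\kappa\sum_{j=1}^N\Pp(B_{n_j})$.
\end{lem}

\begin{lem}\label{lem:hide}
For all $j\in[N]$ and $n\in\mathcal E_j$, we have $\Pp(B_n,\ n_j=n)\ge\lambda\Pp(B_n)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We build a player for the switching-cost game. The player performs steps 1 and 2 itself, since they do not involve $\mu$, and then runs the learner. At time $\tau_j$, it plays $J_j=I_{\tau_j}$ and observes $\mu_j(J_j)$. This is all it needs to draw $x_{\tau_j}(J_j)$ from~\eqref{eq:tilt} and continue the simulation.

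If $J_j\ne J_{j-1}$, then $B_n$ occurs for some $n$ with $n_{j-1}<n\le n_j$. By Lemma~\ref{lem:hide},
\[
\sum_{j=1}^N\Pp(B_{n_j})\ge\lambda\sum_{j=1}^N\sum_{n\in\mathcal E_j}\Pp(B_n)\ge\lambda\sum_{j=2}^N\Pp(J_j\ne J_{j-1}).
\]
Apply Lemma~\ref{lem:loss} both to the learner and to the constant arm $i$ that minimizes $\sum_j\mu_j(i)$. The term $\E_0G-\kappa N$ is the same for both. Hence the policy regret, averaged over the random array, is at least
\[
\kappa\lambda\Big(\E\Big[\sum_j\mu_j(J_j)+\sum_{j\ge2}\ind{J_j\ne J_{j-1}}\Big]-\min_i\sum_j\mu_j(i)\Big).
\]
The player's strategy depends on $\mu$ only through its feedback. The supremum of this expression over $\mu$ is therefore at least $\kappa\lambda\Rsw(k,N)$. Some fixed array does at least as well for the adversary as the average, which proves the first claim.

Since $\kappa,\lambda,D,d$ depend only on $g$, Theorem~\ref{thm:gan} gives the lower bound. The upper bound follows from Theorem~\ref{thm:memory}, because $\log(T/(mk))\ge\frac12\log(T/k)$ when $T\ge m^2k$.
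\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix the learner's internal randomness, so that $I_t$ is a function of $y_{<t}$. Condition on the positions $\mathbf n=(n_1,\dots,n_N)$. Define
\[
\Lambda_j(y)=1+\kappa\lambda\mu_j(I_{\tau_j})Z(y_{W_j})-\kappa\ind{I_{\tau_j}=I_{\tau_j-d}}K(y_{W_j})\in[\tfrac12,\tfrac32],
\]
and let $M_j=\Lambda_1\cdots\Lambda_j$, with $M_j=1$ for $j\le0$.

We claim that the collected sequence has density $M_N$ with respect to the uniform law on $\Sigma^T$. A given sequence $y$ determines arms $i_t=I_t(y_{<t})$, and the learner collects $y$ exactly when $x_t(i_t)=y_t$ for all $t$. We compute the probability of this event for these fixed arms. The windows are independent of each other and of the remaining values. In $W_j$, there are two cases.
\begin{itemize}
\item If $i_{\tau_j}=i_{\tau_j-d}$, the word $w$ in~\eqref{eq:tilt} is $y_{W_j}$.
\item Otherwise, $w$ agrees with $y_{W_j}$ except at offset $-d$, where it holds an independent uniform value that the learner does not collect. By Lemma~\ref{lem:toll}(ii), averaging over that value removes $K$ and leaves $Z$ unchanged.
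\end{itemize}
In both cases the window contributes the factor $\Lambda_j$, which proves the claim.

The arms that appear in $\Lambda_j$ are functions of $y_{<\tau_j}$. By Lemma~\ref{lem:toll}(i), the average of $\Lambda_j$ over $y_{\tau_j}$ is therefore $1$. Also, $M_{j-1}$ is a function of $y_{<\tau_j}$, because the windows are disjoint. Removing the factors $\Lambda_N,\dots,\Lambda_j$ one at a time gives
\begin{equation}\label{eq:marginal}
\E[\varphi\mid\mathbf n]=\E_0[\varphi M_{j-1}]\qquad\text{for every function $\varphi$ of }y_{<\tau_j}.
\end{equation}
This also holds for $j=N+1$, with $\tau_{N+1}=T+1$.

The difference $G(y)-F_0(y_{W_j})$ does not depend on $y_{\tau_j}$. Lemma~\ref{lem:toll}(i) and (iii) thus give
\[
\E_0[(\Lambda_j-1)G\mid y_{<\tau_j}]=\kappa\lambda\mu_j(I_{\tau_j})-\kappa+\kappa\mathbf 1_{B_{n_j}}.
\]
Insert this into the identity
\[
\E[G\mid\mathbf n]=\E_0[M_NG]=\E_0G+\sum_{j=1}^N\E_0[M_{j-1}(\Lambda_j-1)G]
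\]
and apply~\eqref{eq:marginal} to each term. Averaging over $\mathbf n$ and the internal randomness completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Again fix the internal randomness. The event $B_n$ is determined by $y_{<dn}$, and $dn<\tau_{j+1}$. By~\eqref{eq:marginal}, $\Pp(B_n\mid\mathbf n)=\E_0[\mathbf 1_{B_n}M_j]$. Let $\beta=\E_0[\mathbf 1_{B_n}M_{j-2}]$, which depends on $\mathbf n$ only through $n_1,\dots,n_{j-2}$. Each factor $\Lambda$ lies in $[\frac12,\frac32]$, so
\[
\tfrac14\beta\le\Pp(B_n\mid\mathbf n)\le\tfrac94\beta.
\]
Together with~\eqref{eq:position}, this gives
\[
\Pp(B_n,\ n_j=n)\ge\tfrac14\E[\beta\ind{n_j=n}]\ge\frac{\E\beta}{16D^2}\ge\frac{\Pp(B_n)}{36D^2}.\qedhere
\]
\end{proof}

\begin{remark}
The proofs use no property of the value set $[0,1]$ except that it has a distinguished element $0$. The classification therefore holds for values in any set, including vectors and categorical labels.
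\end{remark}

\subsection{Examples}

Only one term of $F$ involves both $y_0$ and $y_m$. Hence $\partial_0\partial_mF$ is the mixed difference of $g$ in its first and last arguments. If this is not identically zero, Theorem~\ref{thm:hard} applies, and we call $g$ \emph{hard}.

\subsubsection{Symmetric Functions}
If $g$ is symmetric and additive, its mixed difference in every pair of arguments vanishes, so $g=\sum_j\varphi(a_j)$ for some $\varphi$. In particular, among symmetric functions with $g(a,\dots,a)=a$, only the arithmetic mean allows $\sqrt T$ regret. The minimum, the maximum, the median of three or more values, the geometric mean, and all power means with exponent other than $1$ are hard.

\subsubsection{Nonlinear Responses to a Weighted Average}
Let $g=\varphi(\sum_jw_ja_j)$, where $w$ is a probability vector with $w_0,w_m>0$ and $\varphi$ is twice continuously differentiable. The mixed derivative in $a_0$ and $a_m$ is $w_0w_m\varphi''$. Thus $g$ is hard unless $\varphi$ is affine. An arbitrarily small curvature changes the exponent of $T$.

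\subsubsection{Interactions That Cancel over Time}
The function $ab+(1-b)c$ uses the middle value to choose between its neighbors. It is additive, and its regret is $\Theta(\sqrt{kT})$. If the oldest value makes the choice instead, we obtain $ab+(1-a)c$, which is hard. Finally, $g(a,b)=(1+b-a)/2$ has constant $\psi$, so its regret is at most $1$.

\section{Conclusion}

Composite losses have exactly three minimax rates. Any interaction between values that survives summation over time can be turned into a switching cost, and the problem is then as hard as learning against an arbitrary adversary with bounded memory. Our bounds are tight in $k$ and $T$, but we have not optimized their dependence on $g$. In particular, they do not locate the horizon at which a nearly additive function passes from one rate to the other. This crossover, and combining functions with unbounded but decaying memory, are natural next problems.

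\appendix

\section{Follow the Regularized Leader}\label{app:ftrl}

The following facts are standard~\cite{ab,zs,anon}. We prove them in the form we need.

\begin{lem}\label{lem:ftrl}
Let $p_n$ be given by~\eqref{eq:ftrl}.
\begin{enumerate}
\item[(a)] If $\eta z_{n,i}\sqrt{p_{n,i}}\ge-\frac12$ for all $n$ and $i$, then for every $p^*\in\mathcal P_\alpha$,
\[
\sum_{n=1}^N\ip{p_n-p^*,z_n}\le\frac{2\sqrt k}\eta+2\eta\sum_{n=1}^N\sum_ip_{n,i}^{3/2}z_{n,i}^2.
\]
\item[(b)] If $\alpha=0$ and $z_n=he_j/p_{n,j}$ with $h\in[0,1]$, then $|\ip{p_{n+1}-p_n,v}|\le2\eta$ for all $v\in[0,1]^k$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\Phi_n$ be the objective in~\eqref{eq:ftrl}. Its minimizer has positive entries, so we may write $\sqrt{p_{n+1,i}}=(1+s_i)\sqrt{p_{n,i}}$. The Bregman divergence of the regularizer, evaluated at $p_{n+1}$ with base point $p_n$, is $\sum_i\sqrt{p_{n,i}}s_i^2$. Put $b_i=\eta z_{n,i}\sqrt{p_{n,i}}$. First-order optimality of $p_n$ gives
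\[
\eta\ip{p_n,z_n}+\Phi_n(p_n)-\Phi_{n+1}(p_{n+1})\le-\sum_i\sqrt{p_{n,i}}\big[(1+b_i)s_i^2+2b_is_i\big]\le\sum_i\frac{\sqrt{p_{n,i}}\,b_i^2}{1+b_i}.
\]
The right side is at most $2\eta^2\sum_ip_{n,i}^{3/2}z_{n,i}^2$. Sum over $n$, and use $\Phi_{N+1}(p_{N+1})\le\Phi_{N+1}(p^*)\le\eta\sum_n\ip{p^*,z_n}$ and $\Phi_1\ge-2\sqrt k$.

(b) We have $p_{n,i}^{-1/2}=\eta\sum_{n'<n}z_{n',i}+\gamma_n$ for a normalizing constant $\gamma_n$. Since $z_n\ge0$, we have $\gamma_{n+1}\le\gamma_n$. So only entry $j$ can decrease, and
\[
p_{n+1,j}\ge p_{n,j}(1+\eta z_{n,j}\sqrt{p_{n,j}})^{-2}\ge p_{n,j}-2\eta z_{n,j}p_{n,j}^{3/2}\ge p_{n,j}-2\eta.
\]
Hence the total variation distance between $p_n$ and $p_{n+1}$ is at most $2\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\subsection{Lower Bound}

Let $N=\lfloor T/m\rfloor$, and divide the first $mN$ rounds into cells of $m$ rounds. Call round $t$ \emph{settled} if $I_s=I_t$ whenever $\max\{1,t-m\}\le s\le t$. Given $\mu_1,\dots,\mu_N$, let a round $t$ in cell $j$ cost $\mu_j(I_t)/2$ if it is settled and $1$ otherwise. Later rounds cost $0$. This adversary has memory $m$.

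All settled rounds in cell $j$ use the same arm, which we call $J_j$. If there are none, set $J_j=J_{j-1}$; note that round $1$ is settled. The arm $J_j$ is determined before any feedback involves $\mu_j$, and only $\mu_j(J_j)$ is then revealed. So $(J_j)$ is a valid player for the switching-cost game.

Two consecutive settled rounds with different arms have at least $m$ unsettled rounds between them. An unsettled round in cell $j$ costs at least $\mu_j(J_j)/2+1/2$. The learner therefore pays at least $\frac m2\big(\sum_j\mu_j(J_j)+\sum_{j\ge2}\ind{J_j\ne J_{j-1}}\big)$, while arm $i$ pays $\frac m2\sum_j\mu_j(i)$. Thus $R_m(k,T)\ge\frac m2\Rsw(k,N)$, and Theorem~\ref{thm:gan} gives the lower bound.

\subsection{Upper Bound}

Divide time into $T'=\lceil T/m\rceil$ cells, padding with zero losses, and play one arm per cell. Let $\ell_t(i)$ be the average of $f_s(i,\dots,i)$ over the rounds $s$ of cell $t$. If the learner plays arm $i$ in cells $t-1$ and $t$, it pays and observes $m\ell_t(i)$ in cell $t$. In a cell that begins with a switch, it pays at most $m$ more.

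It therefore suffices to consider a $T'$-round game with losses $\ell_t$, unit switching costs, and no feedback in a round with a switch. We show that for $T'>64k$, this game has regret $O(k^{1/3}(T'/\log(T'/k))^{2/3})$. Multiplying by $m$ then proves the theorem.

\paragraph{Parameters.}
Let $L$ be the least positive integer for which $B=2^{L+1}$ satisfies $kB^3/L^2\ge T'$, and let $N=\lceil kB^2/L^2\rceil$. Then $L\ge2$, minimality gives $kB^3/L^2\le8T'$, and $B^3\ge T'/k$ gives $L\ge\frac16\log_2(T'/k)$. Hence
\[
N\le8k^{1/3}(T'/L)^{2/3}\lesssim k^{1/3}\big(T'/\log(T'/k)\big)^{2/3},
\]
and it suffices to achieve regret $O(N)$.

Pad the game with zero losses to $N$ blocks of $B$ rounds, and number the positions in a block $0,\dots,B-1$. Replace the loss vector at position $0$ of each block by zero, at a cost of at most $N$ in regret. The learner then knows its loss at position $0$, and at every position where it repeats the previous arm.

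We run~\eqref{eq:ftrl} once per block, with $\alpha=1/B$ and $\eta=2^{-15}L^2/(B\sqrt k)$. Fix a block, condition on the past, and let $p$ be the current distribution. Let $\bar\ell$ be the average loss vector of the block. For a position $\tau$ and $0\le h<L$, let $A_h^+$ and $A_h^-$ be the average loss vectors over
\[
\{\tau+1,\dots,\tau+2^h\}\qquad\text{and}\qquad\{\tau-2^h,\dots,\tau-1\},
\]
respectively, with positions taken modulo $B$. Put
\[
q_i=\sqrt{p_i/k},\qquad\nu=\tfrac12q+(1-\tfrac12\|q\|_1)p,\qquad\Gamma=\operatorname{diag}(\nu)-\nu\nu^\top.
\]
Since $\|q\|_1\le1$, the vector $\nu$ is a distribution with $\max\{p_i,q_i\}/2\le\nu_i\le p_i+q_i/2$. Write $\Var_\nu(v)=v^\top\Gamma v$, and define
\[
V=\sum_{h=0}^{L-1}2^{h/4}\,\E_\tau\Var_\nu(A_h^+),
\]
where $\tau$ is uniform. A fair coin decides whether the block is a \emph{measuring block} or a \emph{detour block}. The quantity $V$ will appear as a cost in the first case and as a gain in the second.

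\paragraph{Measuring blocks.}
Draw $\tau$ uniformly and $I,J\sim p$, all independently. Play $I$ at positions $\tau,\dots,\tau+B/2-1$ modulo $B$, and play $J$ elsewhere. The expected loss is $B\ip{p,\bar\ell}$. Set
\[
Y=\frac1L\sum_{h=0}^{L-1}\big(A_h^+(I)-A_h^-(J)\big)\in[-1,1],\qquad z=\frac{2Y}{p_I}e_I.
\]
Because $2^h\le B/2-1$, every position used in $Y$ has the same arm as its cyclic predecessor. So the learner can compute $Y$. In a detour block we set $z=0$. Averaging also over the coin gives $\E z_i=\bar\ell(i)-\ip{p,\bar\ell}$. Moreover, $\eta|z_i|\sqrt{p_i}\le2\eta\sqrt{kB}=2^{-14}L^2/\sqrt B\le\frac12$, as Lemma~\ref{lem:ftrl}(a) requires.

To bound the second moment, fix $I=i$ and $J=j$, and write
\[
LY=\sum_h\big(A_h^+(i)-A_h^+(j)\big)+\sum_h\big(A_h^+(j)-A_h^-(j)\big).
\]
Since $\sum_h2^{-h/4}\le7$, the square of the first sum is at most $7\sum_h2^{h/4}(A_h^+(i)-A_h^+(j))^2$.

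As a function of $\tau$, the second sum is a cyclic convolution of the sequence $\ell_t(j)-\frac12$. Consider a frequency $\omega$ with $\rho=|\sin(\omega/2)|>0$. The term with $w=2^h$ has a Fourier multiplier of modulus
\[
\frac2w\Big|\sum_{a=1}^w\sin(a\omega)\Big|=\frac{2|\sin(w\omega/2)\sin((w+1)\omega/2)|}{w\rho}\le\min\Big\{4w\rho,\frac2{w\rho}\Big\}.
\]
The powers of two with $w\rho\le1$ contribute at most $8$ in total, and the others contribute at most $4$. The multiplier at frequency zero vanishes. By Parseval's identity, the second sum has mean square at most $12^2/4=36$.

We have $q_ip_j\le4\nu_i\nu_j$ and $\sum_{i,j}\nu_i\nu_j(v_i-v_j)^2=2\Var_\nu(v)$. Combining these bounds, and averaging over the coin,
\begin{equation}\label{eq:variance}
\E\sum_ip_i^{3/2}z_i^2=2\sqrt k\sum_{i,j}q_ip_j\,\E[Y^2\mid I=i,J=j]\le\frac{\sqrt k}{L^2}(144+224V).
\end{equation}

\paragraph{Detour blocks.}
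Draw $h\in\{0,\dots,L-1\}$ with probability proportional to $2^{-h/4}$, and put $w=2^h$ and $\theta=1/(2\sqrt w)$. Draw $\tau$ uniformly, let $W=\{\tau+1,\dots,\tau+w\}$ modulo $B$, and draw $s$ uniformly from $W$. Independently draw $J\sim p$ and $I\sim\nu$.

Play $I$ at position $s$, and also at $s-1$ if $s\ge1$. This reveals $\ell_s(I)$. Then draw an arm from
\[
p'=(1-\theta^2)p+\theta^2\mathbf u+\theta(1-\ell_s(I))(e_I-\nu),
\]
and play it at the positions $t\in W$ with $t>s$, in the usual order of $0,\dots,B-1$. Play $J$ at all other positions. The vector $p'$ is a distribution, because $\theta\le\frac12$ and $\theta q_i\le(p_i+\theta^2/k)/2$ give
\[
\theta\nu_i\le\tfrac12p_i+\tfrac14(p_i+\theta^2/k)\le(1-\theta^2)p_i+\theta^2/k.
\]

Averaging over $I$ turns the last term of $p'$ into $-\theta\Gamma\ell_s$. Given $h$ and $\tau$, the expected loss of the block therefore exceeds $B\ip{p,\bar\ell}$ by at most
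\begin{align*}
2+w\theta^2-\frac\theta w\sum_{s,t\in W,\ s<t}\ell_t^\top\Gamma\ell_s
&=\frac94-\frac\theta{2w}\Big(w^2\Var_\nu(A_h^+)-\sum_{t\in W}\Var_\nu(\ell_t)\Big)\\
&\le3-\frac{\sqrt w}4\Var_\nu(A_h^+).
\end{align*}
Each $h$ has probability at least $2^{-h/4}/7$, so the expected excess in a detour block is at most $3-V/28$.

\paragraph{Total regret.}
Each block consists of at most five runs of a constant arm, so there are at most $5N$ switches. Fix an arm $i$, and let $p^*=(1-\alpha)e_i+\alpha\mathbf u\in\mathcal P_\alpha$. Comparing with $p^*$ instead of $e_i$ costs at most $\alpha BN=N$. Let a subscript $n$ denote the block. Including the cost $N$ of zeroing position $0$, the regret is at most
\[
7N+\sum_{n=1}^N\Big(\frac32-\frac{\E V_n}{56}\Big)+B\,\E\sum_{n=1}^N\ip{p_n-p^*,z_n}.
\]
By Lemma~\ref{lem:ftrl}(a) and~\eqref{eq:variance}, the last term is at most $2^{16}N+2^{-14}\sum_n(144+224\,\E V_n)$. Since $224\cdot2^{-14}<1/56$, the terms in $V_n$ have a nonpositive sum. The regret is thus $O(N)$, as required.\qed

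\end{document}
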